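# SHARP WEIGHT CONDITIONS FOR THE GENERALIZED CONTRACTION-PROXIMAL POINT ALGORITHM WHEN THE CONTRACTION IS ONLY NONEXPANSIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan and Gao proved that the iteration
$$x_{n+1}=\alpha_nh(x_n)+\beta_nx_n+\mu_n\,\mathrm{prox}_{\lambda_ng}(x_n-\lambda_n\nabla f(x_n))$$
converges strongly to a minimizer of $f+g$ when $h$ is $\tau$-contractive with $\tau<1$. We study the endpoint $\tau=1$, with convex weights satisfying $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\inf\mu_n>0$, and with steps $\lambda_n$ in a compact subset of $(0,2/L)$. Let $\{\alpha_n\}$ be nonincreasing. For each finite-dimensional lasso problem with more than one solution, the iterates converge for every nonexpansive $h$ if and only if $\sum\alpha_n^3<\infty$. They converge weakly for all problems with growth of order $\rho$, and all nonexpansive $h$ whose variational inequality is solvable, if and only if $\sum\alpha_n^q<\infty$, where $q=\min\{2,\rho/(\rho-1)\}$. Without a growth condition, no choice of these weights guarantees convergence. In fact, already in the plane, no method that depends continuously on $f$ always converges to a solution of the variational inequality.

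*2020 Mathematics Subject Classification:* 47H09, 47J25, 65K05, 90C25.

*Keywords:* Nonexpansive mapping, proximal gradient algorithm, hierarchical minimization, lasso, counterexample.

## 1. Introduction and preliminaries

Let $H$ be a real Hilbert space, and let $\Gamma_0(H)$ denote the proper lower semicontinuous convex functions on $H$. Fix $L>0$. We are concerned with the problem
$$\min_{x\in H}F(x),\qquad F=f+g, \tag{1.1}$$
where $f$ is convex with an $L$-Lipschitz gradient and $g\in\Gamma_0(H)$. The solution set $S$ is always assumed nonempty. We write $F_*=\min F$ and $V_\lambda=\mathrm{prox}_{\lambda g}(I-\lambda\nabla f)$.

The proximal gradient iteration $x_{n+1}=V_{\lambda_n}x_n$ converges weakly [6]. To obtain strong convergence, Duan and Gao [7] studied
$$x_{n+1}=\alpha_nh(x_n)+\beta_nx_n+\mu_nV_{\lambda_n}x_n. \tag{1.2}$$
The case $\beta_n=0$ includes the bilevel method of Sabach and Shtern [16]. We call the parameters *admissible* if

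- (a) $\alpha_n>0$, $\beta_n\ge0$, $\inf\mu_n>0$ and $\alpha_n+\beta_n+\mu_n=1$;
- (b) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (c) $0<\inf\lambda_n\le\sup\lambda_n<2/L$.

All parameters in [7, Theorem 2.1] are admissible. That theorem states that, if $h$ is $\tau$-contractive with $\tau<1$, then $\{x_n\}$ converges strongly to the only point of
$$\Omega=\{z\in S:\ \langle z-h(z),s-z\rangle\ge0\ \text{ for all }s\in S\}.$$

We ask how much of this survives when $\tau=1$, that is, when $h$ is nonexpansive. Finding a point of $\Omega$ is then a hierarchical fixed point problem [12]. The main example is $h=I-\nabla\omega$, where $\omega$ is convex with a $1$-Lipschitz gradient. In that case $\Omega$ is the set of minimizers of $\omega$ on $S$.

Two kinds of results are known for schemes of this type. In finite dimensions and under boundedness assumptions, $\mathrm{dist}(x_n,\Omega)\to0$; see Ogura and Yamada [13], Cabot [5] and Solodov [17]. Convergence of the sequence itself has been proved under summability conditions that tie the weights to the geometry of $F$ [1, 2, 4, 5, 14]. The standard one is the Attouch–Czarnecki condition, which in our notation reads
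$$\sum_n\ \sup_{x\in H}\{\alpha_n\langle\zeta,x-s\rangle-F(x)+F_*\}<\infty\qquad(s\in S,\ \zeta\in N_S(s)). \tag{1.3}$$
Here $N_S$ is the normal cone. We say that (1.1) has *growth of order* $\rho\ge1$ if, for some $c>0$,
$$F(x)-F_*\ge c\,\mathrm{dist}(x,S)^\rho\quad\text{whenever }\mathrm{dist}(x,S)\le1 .$$
For $\rho>1$, condition (1.3) then follows from $\sum\alpha_n^{\rho/(\rho-1)}<\infty$. For the lasso this gives $\sum\alpha_n^2<\infty$.

We show that the exact exponent for the lasso is $3$. We say that (1.1) is *of lasso type* if $H=\mathbb R^d$, $S$ is bounded, $g$ is polyhedral, and $f=\phi\circ E$ with $E$ a matrix and $\phi$ differentiable and strongly convex on bounded sets. This covers the lasso, $\ell^1$-regularized logistic regression and least squares over a polytope. For admissible parameters, our results are as follows.

1. Let $\{\alpha_n\}$ be nonincreasing. For *each* problem of lasso type with $d\ge2$ and more than one solution, (1.2) converges for all nonexpansive $h$ exactly when $\sum\alpha_n^3<\infty$ (Theorem 2.1). Monotonicity cannot be dropped (Example 2.4).
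2. For nonincreasing $\{\alpha_n\}$, the exact exponent for weak convergence on the class of problems with growth of order $\rho$ and $\Omega\ne\emptyset$ is $\min\{2,\rho/(\rho-1)\}$ (Theorem 2.3). The sufficiency part adapts the known arguments. The contribution is necessity.
3. On the class of all smooth convex problems in the plane with compact solution set, no method that is continuous in $f$ always converges to a point of $\Omega$ (Theorem 2.5).

We know of no earlier result that gives the cubic condition or these lower bounds. Two negative results are related. Zhang, Chen, Xu and Zhang [20] exclude uniform complexity bounds for approximating the optimal value of $\omega$ by zero-respecting first-order methods, which does not decide convergence on a single problem. Tao [18] gives nonconvergent sequences for a different splitting scheme, whose smooth term need not be convex.

We now collect the tools. From here on, the parameters are admissible and $h:H\to H$ is nonexpansive. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. Put $A=I-h$.

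**Lemma 1.1.** (See [3].)

(i) *For $0<\lambda<2/L$, the map $V_\lambda$ is nonexpansive and its fixed point set is $S$. Also $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge L^{-1}\|\nabla f(x)-\nabla f(y)\|^2$.*

(ii) *$\langle Ax-Ay,x-y\rangle\ge\frac12\|Ax-Ay\|^2$. If $x_n\rightharpoonup x$ and $Ax_n\to p$, then $Ax=p$.*

(iii) (Opial) *If $\Omega\neq\emptyset$, $\lim\|x_n-z\|$ exists for every $z\in\Omega$, and all weak cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

**Lemma 1.2.** (Hoffman [9].) *Let $P\subset\mathbb R^d$ be a polyhedron and let $T$ be an affine map. There are $\varepsilon,K>0$ such that, for each $x\in P$ with $\|Tx\|\le\varepsilon$, some $x'\in P$ satisfies $Tx'=0$ and $\|x-x'\|\le K\|Tx\|$.*

If $0\in T(P)$, this is Hoffman's bound. Otherwise it is vacuous for small $\varepsilon$, because $T(P)$ is closed. The same constants can be used for finitely many pairs $(P,T)$.

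For a sequence generated by (1.2), put
$$v_n=V_{\lambda_n}x_n,\quad b_n=x_n-v_n,\quad \Delta_n=\mathrm{dist}(x_n,S),\quad R_n=F(v_n)-F_*+\|b_n\|^2 .$$
Then
$$x_{n+1}=x_n-\alpha_nAx_n-\mu_nb_n. \tag{1.4}$$
The map $x_n\mapsto x_{n+1}$ is nonexpansive and sends $s\in S$ to $s-\alpha_nAs$. With Lemma 1.1(i), this gives
$$\|x_{n+1}-s\|\le\|x_n-s\|+\alpha_n\|As\|\quad(s\in S),\qquad \|b_n\|\le2\Delta_n. \tag{1.5}$$

The set $\Omega=\mathrm{Fix}(P_Sh)$ is closed and convex. Suppose it is nonempty. Adding the inequalities that define two points $z,z'\in\Omega$ and using Lemma 1.1(ii), we get $Az=Az'=:p$, and then $\langle p,z-z'\rangle=0$. Hence
$$\Omega=\{s\in S:\ As=p,\ \langle p,s-z\rangle=0\}. \tag{1.6}$$
The function $Q(x)=\frac12\|Ax-p\|^2+2\langle p,x-z\rangle$ therefore does not depend on $z\in\Omega$, and it is positive on $S\setminus\Omega$. Note also that $\langle p,x-z\rangle\ge-\|p\|\,\mathrm{dist}(x,S)$.

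**Lemma 1.3.** *There is $\kappa>0$ such that*
$$\langle b_n,x_n-s\rangle\ge\tfrac12\|b_n\|^2+\kappa R_n\qquad(s\in S). \tag{1.7}$$
*If $\Omega\ne\emptyset$, then for all large $n$ and all $z\in\Omega$,*
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\alpha_nQ(x_n)-cR_n+C\alpha_n^2. \tag{1.8}$$

*Proof.* We omit the index $n$. We have $b/\lambda-\nabla f(x)\in\partial g(v)$. The subgradient inequality, convexity of $f$ and the descent lemma give
$$\langle b,v-s\rangle\ge\lambda(F(v)-F_*)-\tfrac{\lambda L}2\|b\|^2 .$$
Since $-\nabla f(s)\in\partial g(s)$, monotonicity of $\partial g$ and Lemma 1.1(i) give
$$\langle b,v-s\rangle\ge\lambda\langle\nabla f(x)-\nabla f(s),x-s-b\rangle\ge-\tfrac{\lambda L}4\|b\|^2 .$$
Choose $\theta\in(0,1)$ with $(1+\theta)L\sup\lambda_n<2$. Average the two inequalities with weights $\theta$ and $1-\theta$, and add $\|b\|^2$. This proves (1.7).

Next expand $\|x_{n+1}-z\|^2$ by (1.4), and use (1.7) together with
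$$\langle Ax,x-z\rangle\ge\langle p,x-z\rangle+\tfrac12\|Ax-p\|^2,$$
$$\|\alpha Ax+\mu b\|^2\le(1+\kappa)\mu\|b\|^2+2(1+\kappa^{-1})\alpha^2(\|p\|^2+\|Ax-p\|^2).$$
We obtain (1.8), with $c=\kappa\inf\mu_n$, as soon as $4(1+\kappa^{-1})\alpha_n\le1$. □

The next lemma is the version for (1.2) of the results in [5, 13, 17].

**Lemma 1.4.** *If $H=\mathbb R^d$ and $S$ is bounded, then $\Omega\ne\emptyset$, $\mathrm{dist}(x_n,\Omega)\to0$ and $x_{n+1}-x_n\to0$.*

*Proof.* Brouwer's theorem gives $\Omega\neq\emptyset$. Put $D_n=\mathrm{dist}(x_n,\Omega)$ and fix $\varepsilon>0$. By compactness there are $\gamma,\delta>0$ such that $Q(x)\ge2\gamma$ whenever $\mathrm{dist}(x,S)\le\delta$ and $\mathrm{dist}(x,\Omega)\ge\varepsilon$.

The function $F-F_*$ has a positive lower bound on the compact set $\{\mathrm{dist}(\cdot,S)=\delta/2\}$. By convexity, $F-F_*\ge c\,\mathrm{dist}(\cdot,S)$ wherever this distance is at least $\delta/2$. One of $\|b_n\|$ and $\mathrm{dist}(v_n,S)$ is at least $\Delta_n/2$. Thus $\Delta_n>\delta$ implies $R_n\ge c\Delta_n$, while $Q(x_n)\ge-2\|p\|\Delta_n$ always holds.

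Whether $\Delta_n\le\delta$ or not, (1.8) now shows that, for large $n$,
$$D_n\ge\varepsilon\quad\Longrightarrow\quad D_{n+1}^2\le D_n^2-\gamma\alpha_n .$$
By (b), $D_n<\varepsilon$ infinitely often. Since $D_{n+1}\le D_n+\alpha_n\|p\|$ by (1.5), we get $\limsup D_n\le\varepsilon$. The last assertion follows from (1.4) and (1.5). □

Our examples use a family of convex functions that have the same segment of minimizers but push nearby points along it in prescribed directions. Let $d\ge2$, write $x=(u,y)\in\mathbb R\times\mathbb R^{d-1}$, and put $\Lambda=[-1,1]\times\{0\}$. Fix $q\in(1,2]$ and $\ell>0$. For $\sigma$ in the compact product space $\Sigma=\{-1,1\}^{\mathbb N}$, define
$$G_\sigma(u,y)=\sup_{k\ge0}\big\{2^{-k}\|y\|-2^{-qk}(2+\sigma_ku)\big\}\quad\text{if }|u|\le1,$$
and $G_\sigma(u,y)=+\infty$ otherwise. Then $G_\sigma\in\Gamma_0(\mathbb R^d)$. Its Moreau envelope
$$M_\sigma(x)=\min_{x'}\big\{G_\sigma(x')+\tfrac\ell2\|x-x'\|^2\big\}$$
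is convex with an $\ell$-Lipschitz gradient.

**Lemma 1.5.** *Write $(\xi,\eta)=\nabla M_\sigma(u,y)$.*

(i) *$M_\sigma\ge0$, its zero set is $\Lambda$, and it has growth of order $q/(q-1)$.*

(ii) *The map $(\sigma,x)\mapsto\nabla M_\sigma(x)$ is continuous.*

(iii) *$\eta=\theta y$ for some $\theta\in[0,\ell]$. If $q=2$, then $\|\eta\|\ge c\|y\|$ whenever $\|y\|\le1$.*

(iv) *Suppose that $\sigma_k=\varsigma$ for all large $k$, and let $\varepsilon>0$. Then $-\varsigma\xi\ge\|\eta\|^q$ at all points close enough to $\Lambda$ with $\varsigma u\le1-\varepsilon$.*

*Proof.* Put $\rho=q/(q-1)\ge2$. Letting $k\to\infty$ shows that $G_\sigma\ge0$. We claim that
$$c\|y\|^\rho\le G_\sigma(u,y)\le\|y\|^\rho\qquad(|u|\le1,\ \|y\|\le1). \tag{1.9}$$
The upper bound follows from Young's inequality. For the lower bound, let $y\ne0$, put $t=(\|y\|/6)^{1/(q-1)}$, and choose $k$ with $t/2<2^{-k}\le t$. The $k$th term is then at least $t\|y\|/4$. In particular, the zero set of $G_\sigma$, and hence of $M_\sigma$, is $\Lambda$.

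Let $x'=(u',y')=\mathrm{prox}_{G_\sigma/\ell}(x)$, so that
$$(\xi,\eta)=\ell(x-x')\in\partial G_\sigma(x').$$
Both $\|y'\|=\mathrm{dist}(x',\Lambda)$ and $\|x-x'\|$ are at most $\mathrm{dist}(x,\Lambda)$, and one of them is at least half of it. So (1.9) gives (i).

If $\sigma$ and $\tilde\sigma$ agree at all indices below $k$, then $|G_\sigma-G_{\tilde\sigma}|\le2^{1-qk}$ on their common domain. By strong convexity of the proximal problems, the two proximal points of any $x$ are at squared distance at most $2^{2-qk}/\ell$. This gives (ii).

We now describe $\partial G_\sigma(x')$. If $y'=0$, then (1.9) forces $\eta=0$ and $\xi\in N_{[-1,1]}(u')$. If $y'\ne0$, then $G_\sigma(x')>0$, and only finitely many terms of the supremum matter near $x'$. Hence
$$\eta=\Big(\sum_kw_k2^{-k}\Big)\frac{y'}{\|y'\|},\qquad \xi=\nu-\sum_kw_k\sigma_k2^{-qk}, \tag{1.10}$$
where $\nu\in N_{[-1,1]}(u')$ and the $w_k$ are convex weights on the maximizing indices.

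In both cases $\eta$ is a nonnegative multiple of $y'$, and $y=y'+\eta/\ell$. If $q=2$ and $\|y\|\le1$, then
$$\langle\eta,y'\rangle\ge G_\sigma(u',y')-G_\sigma(u',0)\ge c\|y'\|^2 .$$
This proves (iii).

In (iv) we have $\varsigma u'<1$ once $x$ is close to $\Lambda$. So $\varsigma\nu\le0$ for every $\nu\in N_{[-1,1]}(u')$, which settles the case $y'=0$. If $y'\neq0$, a maximizing term is positive, so its index satisfies $2^{-(q-1)k}<\|y'\|$. Near $\Lambda$, all maximizing indices therefore have $\sigma_k=\varsigma$. By (1.10) and Jensen's inequality, $-\varsigma\xi\ge\sum w_k2^{-qk}\ge\|\eta\|^q$. □

A Baire category argument turns these pushes into oscillation.

**Lemma 1.6.** *Let $X_0\subset\mathbb R^d$ be closed. Suppose that each $x_n=(u_n,y_n)$ depends continuously on $(\sigma,x_0)\in\Sigma\times X_0$ and nonexpansively on $x_0$. Put $(\xi_n,\eta_n)=\nabla M_\sigma(x_n)$. Suppose that there are numbers $\gamma_n>0$ such that, for every $(\sigma,x_0)$:*

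(i) *$\mathrm{dist}(x_n,\Lambda)\to0$ and $x_{n+1}-x_n\to0$;*

(ii) *for each $\varsigma=\pm1$ and $\varepsilon>0$, we have $\varsigma(u_{n+1}-u_n+\gamma_n\xi_n)\ge0$ for all large $n$ with $\varsigma u_n\le1-\varepsilon$;*

(iii) *$\sum\gamma_n\|\eta_n\|^q=\infty$.*

*Then there is $\sigma$ such that, for every $x_0\in X_0$, the set of cluster points of $\{x_n\}$ is $\Lambda$.*

*Proof.* First let $\sigma_k=\varsigma$ for all large $k$, and fix $\varepsilon>0$. By Lemma 1.5(iv), for large $n$,
$$\varsigma u_n\le1-\varepsilon\quad\Longrightarrow\quad\varsigma u_{n+1}\ge\varsigma u_n+\gamma_n\|\eta_n\|^q .$$
By (iii), $\varsigma u_n>1-\varepsilon$ infinitely often. At or below this level the sequence does not decrease, and its increments tend to zero. So $\liminf\varsigma u_n\ge1-\varepsilon$. Thus $x_n\to(\varsigma,0)$. By nonexpansiveness, the convergence is uniform on compact subsets of $X_0$.

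For $j\ge1$, let $U_j^\varsigma$ be the set of $\sigma$ for which some $n\ge j$ satisfies $\|x_n-(\varsigma,0)\|<1/j$ for all $x_0\in X_0$ with $\|x_0\|\le j$. This set is open, and it is dense by the first paragraph. By Baire's theorem some $\sigma$ lies in all these sets. For this $\sigma$ and every $x_0\in X_0$, both endpoints of $\Lambda$ are cluster points. By (i), the cluster set is $\Lambda$. □

## 2. Main results

The parameters remain admissible throughout. Nothing is assumed about the variation of $\{\lambda_n\}$ or $\{\mu_n\}$. We treat problems of lasso type first, then growth conditions, then general problems, and finally errors.

**Theorem 2.1.** *Let (1.1) be of lasso type in $\mathbb R^d$, and let $\{\alpha_n\}$ be nonincreasing.*

(i) *If $\sum\alpha_n^3<\infty$, then for every nonexpansive $h$ and every $x_0$, the sequence (1.2) converges to a point of $\Omega$.*

(ii) *Suppose that $\sum\alpha_n^3=\infty$, $d\ge2$, and $S$ has more than one point. Then there is a convex $\omega$ with a $1$-Lipschitz gradient such that, for $h=I-\nabla\omega$ and every $x_0$, the cluster points of (1.2) form a segment of positive length.*

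*Proof.* Steps 1–3 prove (i), and Steps 4 and 5 prove (ii). Monotonicity of $\{\alpha_n\}$ is used only in Steps 3 and 5. By Lemma 1.4, $\{x_n\}$ is bounded, $\Delta_n\to0$ and $b_n\to0$.

**Step 1.** *$S$ is a polytope, and for large $n$ there is $\bar x_n\in S$ with*
$$b_n\in N_S(\bar x_n),\qquad\|x_n-\bar x_n\|\le C\|b_n\|. \tag{2.1}$$

The inequality is the error bound of Luo and Tseng [11] (see also [19]). We derive it together with the inclusion.

Since $\phi$ is strictly convex, $E$ takes a single value $e$ on $S$. Put $w=-E^{\top}\nabla\phi(e)$. The optimality condition gives
$$S=\partial g^*(w)\cap\{x:Ex=e\}.$$
The conjugate $g^*$ is polyhedral [15, Theorem 19.2], so its subdifferential at a point is determined by the affine pieces and constraints active there. Hence $\partial g^*$ takes finitely many values, all of them polyhedra, and $\partial g^*(w')\subset\partial g^*(w)$ for $w'$ near $w$. In particular, $S$ is a polytope.

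Put $w_n=b_n/\lambda_n-\nabla f(x_n)$. Then $v_n\in\partial g^*(w_n)$, $w_n\to w$ and $Ev_n\to e$. For large $n$, Lemma 1.2 provides $\bar x_n\in\partial g^*(w_n)\subset\partial g^*(w)$ with
$$E\bar x_n=e,\qquad\|v_n-\bar x_n\|\le C\|Ev_n-e\| .$$
So $\bar x_n\in S$. Now write
$$b_n/\lambda_n=(w_n-w)+(\nabla f(x_n)-\nabla f(\bar x_n)). \tag{2.2}$$
Let $s\in S$. Monotonicity of $\partial g$ gives $\langle w_n-w,\bar x_n-s\rangle\ge0$. The second term in (2.2) lies in the range of $E^\top$, so it is orthogonal to $\bar x_n-s$. Thus $b_n\in N_S(\bar x_n)$.

Pairing (2.2) with $v_n-\bar x_n$ and using monotonicity again, we get
$$\begin{aligned}(\lambda_n^{-1}+L)\|b_n\|\,\|v_n-\bar x_n\|&\ge\langle\nabla f(v_n)-\nabla f(\bar x_n),v_n-\bar x_n\rangle\\&\ge c\|Ev_n-e\|^2\ge c\|v_n-\bar x_n\|^2 .\end{aligned}$$
This proves (2.1).

**Step 2.** *A projection that favours small faces.*

Write $S=\{x:\langle a_i,x\rangle\le c_i,\ 1\le i\le m\}$ with $\|a_i\|=1$. Let $J(s)$ be the set of constraints active at $s\in S$. Apply Lemma 1.2 to each face of $S$ and each function $c_i-\langle a_i,\cdot\rangle$. We obtain $\varepsilon,K>0$ such that, whenever $s\in S$ and $c_i-\langle a_i,s\rangle\le\varepsilon$, some $s'\in S$ satisfies
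$$J(s')\supset J(s)\cup\{i\},\qquad\|s'-s\|\le K(c_i-\langle a_i,s\rangle). \tag{2.3}$$
Put $B=2K+2$ and
$$\pi_\delta(x,s)=\|x-s\|^2-B^{2|J(s)|}\delta^2 .$$
This is lower semicontinuous in $s$, so it attains its minimum on $S$.

Suppose that $0<2B^m\delta\le\varepsilon$, $\bar x\in S$ and $\|x-\bar x\|\le\delta$. We claim that every minimizer $s$ of $\pi_\delta(x,\cdot)$ satisfies
$$\|x-s\|\le B^m\delta,\qquad N_S(\bar x)\subset N_S(s). \tag{2.4}$$
Let $j=|J(s)|$. From $\pi_\delta(x,s)\le\pi_\delta(x,\bar x)\le0$ we get $\|x-s\|\le B^j\delta$. Suppose that $i\in J(\bar x)\setminus J(s)$. Then $c_i-\langle a_i,s\rangle\le\|\bar x-s\|\le2B^j\delta$, and the point $s'$ in (2.3) satisfies
$$\pi_\delta(x,s')\le\big((2K+1)^2-B^2\big)B^{2j}\delta^2<-B^{2j}\delta^2\le\pi_\delta(x,s).$$
This contradicts minimality. So $J(\bar x)\subset J(s)$. Since normal cones are generated by the active $a_i$, (2.4) follows.

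**Step 3.** *Convergence when $\sum\alpha_n^3<\infty$.*

By (1.7) and (2.1), there is $\vartheta\in(0,1)$ such that, for all $n\ge n_0$ with $n_0$ large,
$$\|x_n-\mu_nb_n-P_Sx_n\|^2\le\Delta_n^2-2\kappa\mu_n\|b_n\|^2\le\vartheta^2\Delta_n^2 .$$
Hence $\Delta_{n+1}\le\vartheta\Delta_n+C_1\alpha_n$ for some $C_1>0$. Define
$$t_{n_0}=\Delta_{n_0}+\frac{C_1\alpha_{n_0}}{1-\vartheta},\qquad t_{n+1}=\vartheta t_n+C_1\alpha_n .$$
Since $\{\alpha_n\}$ is nonincreasing, induction gives $t_n\ge\Delta_n$ and $t_n\ge C_1\alpha_n/(1-\vartheta)$. So $\{t_n\}$ is nonincreasing. It belongs to $\ell^3$ by Young's convolution inequality. By (1.4), (1.5) and (2.1), a fixed multiple $\delta_n$ of $t_n$ satisfies
$$\max\{\alpha_n,\ \Delta_n,\ \|x_{n+1}-x_n\|,\ \|x_{n+1}-\bar x_n\|\}\le\delta_n .$$

Fix $z\in\Omega$ and put
$$\Psi_n=\|x_n-z\|^2-\min_{s\in S}\pi_{\delta_n}(x_n,s).$$
Taking $s=z$ shows that $\Psi_n\ge0$. Also
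$$\big|\Psi_n-\|x_n-z\|^2\big|\le B^{2m}\delta_n^2\to0 .$$
Let $s_n$ minimize $\pi_{\delta_n}(x_{n+1},\cdot)$. Since $\delta_{n+1}\le\delta_n$,
$$\Psi_{n+1}\le\|x_{n+1}-z\|^2-\pi_{\delta_n}(x_{n+1},s_n),\qquad\Psi_n\ge\|x_n-z\|^2-\pi_{\delta_n}(x_n,s_n).$$
When we subtract, the terms quadratic in the iterates cancel. With $r_n=Ax_n-p$, we obtain
$$\begin{aligned}\Psi_{n+1}-\Psi_n&\le2\langle x_{n+1}-x_n,s_n-z\rangle\\&=-2\mu_n\langle b_n,s_n-z\rangle-2\alpha_n\langle p,s_n-z\rangle-2\alpha_n\langle r_n,s_n-z\rangle .\end{aligned}$$
For large $n$, (2.1) and (2.4) give $b_n\in N_S(s_n)$, so the first term is nonpositive. The second is nonpositive because $z\in\Omega$. For the third, Lemma 1.1(ii) and (2.4) give
$$-2\langle r_n,s_n-z\rangle\le-\|r_n\|^2+2\|r_n\|\,\|s_n-x_n\|\le\|s_n-x_n\|^2\le(B^m+1)^2\delta_n^2 .$$
Therefore $\Psi_{n+1}\le\Psi_n+C\delta_n^3$. It follows that $\{\Psi_n\}$ converges, and so does $\{\|x_n-z\|\}$. By Lemma 1.4 we may take $z$ to be a cluster point of $\{x_n\}$. This proves (i).

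**Step 4.** *The choice of $h$ in (ii).*

The polytope $S$ has an edge, possibly $S$ itself. The iteration (1.2) is invariant under isometric changes of coordinates. It is also invariant under the rescaling that replaces $f,g,h$ by $t^{-2}f(t\,\cdot)$, $t^{-2}g(t\,\cdot)$, $t^{-1}h(t\,\cdot)$. So we may assume that the edge is $[-2,2]\times\{0\}$.

Since $d\ge2$, the origin is a boundary point of $S$. Choose a unit vector $p$ with $\langle p,s\rangle\ge0$ on $S$. It has the form $p=(0,\hat p)$. Take $q=2$ and $\ell=1$, and set
$$\omega=M_\sigma+\langle p,\cdot\rangle,\qquad h=I-\nabla\omega=\mathrm{prox}_{G_\sigma}-p .$$
The minimizers of $\omega$ on $S$ form $\Omega=\Lambda$. The iterates depend on $(\sigma,x_0)$ as Lemma 1.6 requires, by Lemma 1.5(ii). Condition (i) of Lemma 1.6 follows from Lemma 1.4.

For large $n$, every constraint active at $\bar x_n$ is active somewhere on $\Lambda$, and hence on the whole edge. By (2.1), $b_n$ is then orthogonal to the edge. Thus
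$$u_{n+1}=u_n-\alpha_n\xi_n,$$
and condition (ii) holds with $\gamma_n=\alpha_n$. By Lemma 1.5(iii), condition (iii) holds provided that
$$\sum\alpha_n\|y_n\|^2=\infty. \tag{2.5}$$

**Step 5.** *Proof of (2.5).*

For large $n$ we have $(u_n,0)\in S$, so $\|b_n\|\le2\|y_n\|$. Since $\eta_n\to0$, the second component of (1.4) gives
$$\tfrac12\alpha_n\le\alpha_n\|\hat p+\eta_n\|\le\|y_{n+1}\|+3\|y_n\| .$$
Since $\alpha_{n+1}\le\alpha_n$,
$$\alpha_{n+1}^3\le\alpha_{n+1}\alpha_n^2\le C\big(\alpha_{n+1}\|y_{n+1}\|^2+\alpha_n\|y_n\|^2\big).$$
So $\sum\alpha_n^3=\infty$ implies (2.5). Lemma 1.6 with $X_0=\mathbb R^d$ proves (ii). □

**Remark 2.2.** For weights proportional to $(n+1)^{-a}$, $0<a\le1$, the threshold in Theorem 2.1 is $a>1/3$. The range $1/3<a\le1/2$ is in general beyond (1.3). For instance, take the lasso
$$F(x)=\tfrac12(x^{(1)}+x^{(2)}-2)^2+|x^{(1)}|+|x^{(2)}| .$$
On the positive quadrant, $F-F_*=\frac12(x^{(1)}+x^{(2)}-1)^2$. For $\zeta=(1,1)$, the $n$th term of (1.3) is therefore at least $\alpha_n^2/2$. The function $\Psi_n$ removes this loss of order $\alpha_n^2$. The idea of adapting a Lyapunov function to the faces of a polyhedron appears in the work of Dupuis and Ishii [8] on the Skorokhod problem.

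We next show that no growth condition of power type can replace the polyhedral structure in Theorem 2.1.

**Theorem 2.3.** *Let $\rho\ge1$. Put $q=2$ if $\rho\le2$, and $q=\rho/(\rho-1)$ if $\rho>2$.*

(i) *Suppose that $\sum\alpha_n^q<\infty$. If (1.1) has growth of order $\rho$, $h$ is nonexpansive and $\Omega\ne\emptyset$, then (1.2) converges weakly to a point of $\Omega$.*

(ii) *Suppose that $\{\alpha_n\}$ is nonincreasing and $\sum\alpha_n^q=\infty$. Let $h(u,y)=(u,1)$ on $\mathbb R^2$. Then there is a problem (1.1) with growth of order $\rho$ and $S=\Omega=\Lambda$ such that, for every $x_0$, the set of cluster points of (1.2) is $\Lambda$. If $\rho\ge2$, one can take $g=0$.*

*Proof.* **Step 1.** *Proof of (i).* We follow the pattern of [2, 14]. Growth of order less than $2$ implies growth of order $2$, so we may assume $\rho\ge2$.

Put $\psi(t)=\min\{t^\rho,t\}$. Convexity gives $F-F_*\ge c\,\psi(\mathrm{dist}(\cdot,S))$ everywhere. Since one of $\|b_n\|$ and $\mathrm{dist}(v_n,S)$ is at least $\Delta_n/2$, we have $R_n\ge c\,\psi(\Delta_n)$. Let
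$$W(x)=\tfrac12\|Ax-p\|^2+2|\langle p,x-z\rangle|,$$
so that $Q(x_n)\ge W(x_n)-4\|p\|\Delta_n$. We absorb the term $4\|p\|\alpha_n\Delta_n$ by Young's inequality when $\Delta_n\le1$, and by $\alpha_n\to0$ otherwise. Then (1.8) gives, for large $n$ and all $z\in\Omega$,
$$\|x_{n+1}-z\|^2+\alpha_nW(x_n)+c\,\psi(\Delta_n)\le\|x_n-z\|^2+C\alpha_n^q .$$
Hence $\lim\|x_n-z\|$ exists, $\Delta_n\to0$, and $\sum\alpha_nW(x_n)<\infty$.

Applying (1.5) with $s=P_Sx_n$ gives
$$\|x_k-x_n\|\le2\Delta_n+C\sum_{i=n}^{k-1}\alpha_i\qquad(k\ge n).$$
The function $W$ is Lipschitz on bounded sets. So for each $\varepsilon>0$ there is $\varepsilon'>0$ with the following property: if $n$ is large and $W(x_n)\ge\varepsilon$, then $W(x_k)\ge\varepsilon/2$ as long as $\sum_{i=n}^{k-1}\alpha_i\le\varepsilon'$. For such $n$ we get $\sum_{k\ge n}\alpha_kW(x_k)\ge\varepsilon\varepsilon'/2$, which can happen only finitely often. Thus $W(x_n)\to0$.

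By Lemma 1.1(ii) and (1.6), all weak cluster points lie in $\Omega$. Lemma 1.1(iii) completes the proof of (i).

**Step 2.** *Proof of (ii) for $\rho\ge2$.* Take $f=M_\sigma$ with the given $q$ and $\ell=L$, and take $g=0$. By Lemma 1.5(i), the problem has growth of order $\rho$ and $S=\Lambda$. Since $A(u,y)=(0,y-1)$, we have $\Omega=\Lambda$. The numbers $\gamma_n=\mu_n\lambda_n$ are bounded above and away from zero, and
$$u_{n+1}=u_n-\gamma_n\xi_n,\qquad\gamma_n\eta_n=\alpha_n(1-y_n)+y_n-y_{n+1}.$$
In view of Lemma 1.4, only condition (iii) of Lemma 1.6 needs checking.

Multiply the second equation by $\alpha_n^{q-1}$ and sum. The partial sums of $\sum\alpha_n^{q-1}(y_n-y_{n+1})$ are bounded, by Abel summation and monotonicity. Since $y_n\to0$, Hölder's inequality gives
$$\frac12\sum_{n\le N}\alpha_n^q-C\le C\Big(\sum_{n\le N}\alpha_n^q\Big)^{1-1/q}\Big(\sum_{n\le N}|\eta_n|^q\Big)^{1/q}.$$
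Thus $\sum|\eta_n|^q=\infty$, and Lemma 1.6 applies with $X_0=\mathbb R^2$.

**Step 3.** *Proof of (ii) for $\rho<2$.* Take $f=M_\sigma$ with $q=2$ and $\ell=L$, and let $g$ be the indicator function of $\Lambda$. Then $F=g$ has growth of every order, and $S=\Omega=\Lambda$. The iteration reads
$$u_{n+1}=u_n+\mu_n\big(P_{[-1,1]}(u_n-\lambda_n\xi_n)-u_n\big),\qquad y_{n+1}=\alpha_n+\beta_ny_n .$$
Lemma 1.4 gives condition (i) of Lemma 1.6, and hence $\xi_n\to0$. Since $\varsigma P_{[-1,1]}(t)\ge\varsigma t$ whenever $\varsigma t\le1$, condition (ii) holds with $\gamma_n=\mu_n\lambda_n$. Finally, $\alpha_n\le|y_n|+|y_{n+1}|$, so $\sum y_n^2=\infty$. Condition (iii) follows from Lemma 1.5(iii), and Lemma 1.6 applies again. □

Problems of lasso type have growth of order $2$. Indeed, for $x$ near $S$ and $\lambda=1/L$, the descent lemma and the error bound behind (2.1) give
$$F(x)-F_*\ge\tfrac L2\|x-V_\lambda x\|^2\ge c\,\mathrm{dist}(x,S)^2,$$
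and convexity extends this to $\mathrm{dist}(x,S)\le1$. By Theorem 2.3(i), the condition $\sum\alpha_n^2<\infty$ therefore suffices for these problems without monotonicity. For arbitrary weights no larger exponent does.

**Example 2.4.** *There are a problem of lasso type in $\mathbb R^3$, a nonexpansive $h$, and admissible parameters with $\sum\alpha_n^r<\infty$ for every $r>2$, such that (1.2) does not converge from $x_0=0$.*

Write $x=(u,s,t)$. Let $f=t^2/2$, $L=1$, and let $g$ be the indicator function of $\{|u|\le2,\ t\le s\le1\}$. Then $S=[-2,2]\times[0,1]\times\{0\}$.

Take $\lambda_n=\mu_n=1/2$ and $\beta_n=1/2-\alpha_n$. Arrange the weights in blocks $j=1,2,\dots$, where block $j$ consists of one weight $1/(4\sqrt j)$ followed by $2^j$ weights $2^{-j-2}$. These parameters have the stated properties.

Define $h$ as in Step 4 of the proof of Theorem 2.1, with $p=(0,0,-1)$. By that step and Lemma 1.6 with $X_0=\{0\}$, it suffices to prove (2.5) for every $\sigma$. By Lemma 1.5(iii) and induction, $(s_n,t_n)\in[0,1]^2$ and
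$$\begin{aligned}s_{n+1}&=(\theta_n\alpha_n+\beta_n)s_n+\tfrac12\max\{s_n,\ \tfrac12s_n+\tfrac14t_n\},\\ t_{n+1}&=\alpha_n+(\theta_n\alpha_n+\beta_n)t_n+\tfrac12\min\{\tfrac12t_n,\ \tfrac12s_n+\tfrac14t_n\},\end{aligned}$$
with $\theta_n\in[0,1]$. In particular,
$$t_{n+1}\ge\alpha_n,\qquad s_{n+1}\ge t_n/8,\qquad s_{n+1}\ge(1-\alpha_n)s_n .$$
If block $j$ starts at $n$, then $s_{n+2}\ge1/(32\sqrt j)$. Hence $s_k\ge3/(128\sqrt j)$ for $n+2\le k\le n+2^j$. These indices carry total weight at least $1/8$. So block $j$ contributes at least $c/j$ to the series in (2.5), which therefore diverges. □

Without a growth condition, the obstruction is not specific to (1.2). Let $\mathcal F$ be the set of convex $C^\infty$ functions on $\mathbb R^2$ that have an $L$-Lipschitz gradient and a nonempty compact set of minimizers. Give $\mathcal F$ the topology of uniform convergence of values and gradients on bounded sets. Write $\Omega(f)$ for the set $\Omega$ that corresponds to $f$, $g=0$ and $h(u,y)=(u,1)$.

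**Theorem 2.5.** *Let $X_n:\mathcal F\to\mathbb R^2$ be continuous maps such that $X_n(f)\to z$ whenever $\Omega(f)=\{z\}$. Then there is $f\in\mathcal F$ for which both $(1,0)$ and $(-1,0)$ are cluster points of $\{X_n(f)\}$. In particular, this holds for the iterates (1.2), with any admissible parameters and any fixed $x_0$.*

*Proof.* Choose $\chi\in C^\infty(\mathbb R)$ that vanishes on $(-\infty,0]$ and whose second derivative is positive on $(0,1)$ and zero elsewhere. Put
$$\varphi_0=\chi(u-1)+\chi(-u-1)+\chi(-y),\qquad\varphi_j=\chi\big(y-4^{-j}(2+(-1)^ju)\big)\quad(j\ge1).$$
These functions are convex and nonnegative, and they vanish on $\Lambda$. Their gradients have a common Lipschitz constant $L_0$. Their derivatives of each order are bounded on bounded sets, uniformly in $j$.

If $0<\varepsilon_i\le2^{-i-1}L/L_0$, then $f=\sum_{i\ge0}\varepsilon_i\varphi_i$ belongs to $\mathcal F$. So do the partial sums $f_j=\sum_{i\le j}\varepsilon_i\varphi_i$ for $j\ge1$. The minimizers of $f_j$ form the set
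$$\{|u|\le1,\ 0\le y\le4^{-j}(2+(-1)^ju)\}.$$
The only minimizer of $\frac12(y-1)^2$ on this set is $z_j=((-1)^j,3\cdot4^{-j})$. Thus $\Omega(f_j)=\{z_j\}$.

Fix $\varepsilon_0,\varepsilon_1$ and choose the remaining coefficients inductively. Given $f_j$, take $n_j>n_{j-1}$ (with $n_0=0$) such that $\|X_{n_j}(f_j)-z_j\|<1/j$. By continuity, there is $c_j>0$ such that this inequality persists with $f$ in place of $f_j$ whenever $\sum_{i>j}\varepsilon_i\le c_j$. Require all later coefficients to satisfy $\varepsilon_i\le2^{-i}c_j$.

Each coefficient is subject to finitely many requirements, so the construction continues indefinitely. The resulting $f$ satisfies $X_{n_j}(f)-z_j\to0$, which proves the first assertion.

The iterates (1.2) are continuous in $f$, and they satisfy the hypothesis by Lemma 1.4. □

The positive results also cover the inexact algorithm of [7].

**Corollary 2.6.** *Theorems 2.1(i) and 2.3(i) remain true for*
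$$x_{n+1}=\alpha_nh(x_n)+\beta_nx_n+\mu_nV_{\lambda_n}x_n+e_n,\qquad\sum\|e_n\|<\infty .$$

*Proof.* Let $\{x_n^k\}_{n\ge k}$ be the exact iteration started from $x_k$ at time $k$. The hypotheses are unaffected by this shift, so $x_n^k\rightharpoonup z_k\in\Omega$. Each step is nonexpansive, so
$$\sup_{n\ge k}\|x_n-x_n^k\|\le\sum_{i\ge k}\|e_i\|\to0\qquad(k\to\infty).$$
Hence $\{z_k\}$ is a Cauchy sequence, and $\{x_n\}$ converges weakly to its limit, which lies in $\Omega$. In $\mathbb R^d$ the convergence is in norm. □
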